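# How Far Can Tuning Improve the Linear Ramp Estimator for Treatment Selection? Limit Laws under a Smooth Marker Model

Claude

*Autonomous unpublished manuscript*

## Summary

Huang and Fong (2014) combine biomarkers for treatment selection by minimizing a penalized weighted ramp loss, and they ask how much better tuning of the penalty could add. We answer this for the global minimizer with the linear kernel. We assume a smooth positive marker density, a unique nondegenerate best linear rule, and a nonzero smoothing bias. Our benchmark is ideal tuning, which uses the true distribution to choose the best penalty below a small fixed constant. With three or more markers, ideal tuning has regret of exact order $n^{-4/5}$, so no tuning method in this range does better. With one marker its regret is at most $n^{-6/5}$, up to logarithms. With two markers its exponent is random: the probability that the regret is at most $n^{-a}$ tends to $(6-5a)/(15a-10)$ for $4/5<a<6/5$. In particular, ideal tuning beats the parametric rate with limiting probability exactly $1/5$. We also show that $K$-fold cross-validation, over penalties from $n^{-\kappa}$ with $2/3<\kappa<4/3$ up to a slowly vanishing bound, has regret of exact order $n^{-2/3}$.

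**Keywords:** Biomarker Combination; Brownian Motion; Cross-Validation; Lower Bound; Ramp Loss; Treatment Selection

## 1. Introduction

A treatment-selection rule can be learned from a randomized trial by minimizing an estimate of the population burden that it produces (Zhang et al., 2012). This estimate is a weighted 0–1 loss. Zhao et al. (2012) replaced it with the hinge loss, and Huang and Fong (2014) with a ramp loss and a ridge penalty. In the two-marker simulations of Huang and Fong, the cross-validated linear ramp estimator did about as well as direct minimization. It did clearly better when tuned on a large independent sample, a setting they called "ideal". They left open what better tuning methods could achieve.

Much is known about related estimators with a deterministic amount of smoothing. Direct minimization has cube-root asymptotics and hence regret of order $n^{-2/3}$ (Kim and Pollard, 1990). Second-order smoothing of the indicator gives $n^{-4/5}$, as shown by Horowitz (1992) for binary choice; Wu and Wang (2021) developed smoothing for treatment regimes. Liu et al. (2026) obtained root-$n$ estimators under conditions that make a convex surrogate valid. On tuning, Hall and Kang (2005) outlined why cross-validation fails to estimate the optimal bandwidth of a univariate kernel classifier. Hall and Marron (1987) studied the random bandwidth that minimizes the realized integrated squared error of a density estimator. That bandwidth gives no first-order gain over the best deterministic one. Krieger and Pickands (1981) treated a kernel estimator as a stochastic process in its bandwidth, over constant multiples of the optimal order.

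These results do not say how close an entire regularization path comes to its target. In this paper we show that, for the ramp estimator, the answer is governed by the recurrence or transience of Brownian motion. With three or more markers this gives a lower bound for every tuning method, at each distribution satisfying our conditions. With one or two markers, ideal tuning changes the exponent of the regret and reaches rates that no estimator can attain throughout even a location family. To our knowledge this dependence on dimension, the law of the random exponent, and the limit law for cross-validation are new.

In Section 2 we define the estimator and state the results. In Section 3 we apply them to a simulation model of Huang and Fong. Section 4 is a discussion, and the proofs are in the Appendix.

## 2. Method

We observe $n$ i.i.d. copies of $(X,T,Y)$. Here $X\in\mathbb R^p$ contains the markers, $T\in\{0,1\}$ is assigned at random with known probability $\pi$, and $Y\in\{0,1\}$ indicates disease. Let $\delta$ be the treatment/disease burden ratio. Let $W$ be any function of $(T,Y)$ such that
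$$E(W\mid X)=P(Y=1\mid X,T=0)-P(Y=1\mid X,T=1)-\delta .$$
The case-only weight $W=Y(1-T)/(1-\pi)-YT/\pi-\delta$ is an example. So are the control-only and case-control weights of Huang and Fong, with $\pi$ in place of the observed treated fraction.

Up to a constant, the burden of treating when $f(X)>0$ is $\theta(f)=E[W\,I\{f(X)\le0\}]$. For linear $f(x)=b+\beta^Tx$, the regret $R(f)$ is $\theta(f)$ minus its minimum over linear functions. The best rule overall need not be linear.

### 2.1 The Ramp Estimator and Its Tuning

Let $h(u)=\min\{1,(1/2-u)_+\}$. Since $h(-u)=1-h(u)$, the linear estimator of Huang and Fong is
$$\hat f_\lambda\in\operatorname*{argmin}_{f=b+\beta^Tx}\ \frac1n\sum_{i=1}^nW_i\,h\{f(X_i)\}+\frac\lambda2|\beta|^2 .\tag{1}$$
Our results hold for every choice among global minimizers. The regret under *ideal tuning* is
$$R_n^*=\inf_{0<\lambda\le\bar\lambda}R(\hat f_\lambda).$$
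Every tuning method with values in $(0,\bar\lambda]$ has regret at least $R_n^*$, whatever outside information it uses.

For *cross-validation*, fix $K\ge2$ and split the subjects into $K$ nearly equal folds, independently of the data. Let $\hat f_\lambda^{(-i)}$ be the fit that omits the fold containing subject $i$. Then $\hat\lambda$ minimizes
$$CV(\lambda)=\frac1n\sum_{i=1}^nW_i\,I\{\hat f_\lambda^{(-i)}(X_i)\le0\},$$
and the final rule is $\hat f_{\hat\lambda}$.

### 2.2 Regularity Conditions

We make three assumptions.

**(i)** The best linear rule is unique up to positive scaling of $(b,\beta)$, and it has $\beta\ne0$.

Criterion (1) is invariant under rigid motions of the markers. We may therefore write $X=(S,Z)$, with $Z\in\mathbb R^{p-1}$, so that the best rule is $I(S>0)$. Put $U=(1,Z^T)^T$. For each of the four values $\ell$ of $(T,Y)$, let $w_\ell$ be the weight, and let $q_\ell(x)$, $x=(r,z)$, be the joint density of $X=x$ and $(T,Y)=\ell$.

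**(ii)** Each $q_\ell$ is twice continuously differentiable in $r$. For some $c,C>0$,
$$0<q_\ell(x)\le Ce^{-c|x|},\qquad |\partial_r^jq_\ell(x)|\le C(1+|x|)^jq_\ell(x),\quad j=1,2.$$

Normal markers with a linear or quadratic logistic risk satisfy (ii). With $g=\sum_\ell w_\ell q_\ell$, define
$$V=\int UU^T\partial_rg(0,z)\,dz,\qquad \mu=-\frac1{24}\int U\,\partial_r^2g(0,z)\,dz,\qquad \Sigma=\sum_\ell w_\ell^2\int UU^Tq_\ell(0,z)\,dz .$$
When $p=1$ there is no integration. These are the curvature of the burden, the leading smoothing bias, and the noise covariance on the boundary.

**(iii)** $V$ is positive definite and $\mu\ne0$.

Conditions (ii) and (iii) make $\Sigma$ positive definite.

### 2.3 Theoretical Results

Let $B$ be standard Brownian motion in $\mathbb R^p$, and let $B_1$ be its first coordinate.

**Theorem 1**—Assume (i)–(iii), and fix a sufficiently small $\bar\lambda>0$.

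(a) If $p\ge3$, then
$$n^{4/5}R_n^*\ \xrightarrow{d}\ \inf_{u>0}\tfrac12\,\mathbb X(u)^TV^{-1}\mathbb X(u),\qquad \mathbb X(u)=\mu u^2+\Sigma^{1/2}B(u)/u .$$
The limit is almost surely positive.

(b) If $p=2$, then for $4/5<a<6/5$,
$$P(R_n^*\le n^{-a})\ \longrightarrow\ \frac{6-5a}{15a-10}.$$
Thus $-\log R_n^*/\log n$ has a continuous limit law on $[4/5,6/5]$, which depends on neither the distribution of the data nor the weights.

(c) If $p=1$, then for some $C$, $R_n^*\le n^{-6/5}(\log n)^C$ with probability tending to one.

For every $p$, the deterministic choice $\lambda=n^{-4/5}$ gives regret $O_p(n^{-4/5})$, as the work of Horowitz (1992) suggests. For $p\ge3$, therefore, tuning can improve on this choice only in the constant. Theorem 1 and this remark are proved in Appendix E.

Cross-validation falls short of that deterministic choice. Put
$$\gamma=-V^{-1}\mu,\qquad \nu=\gamma^TV\gamma/2,\qquad \sigma^2=\sum_\ell w_\ell^2\int|\gamma^TU|\,q_\ell(0,z)\,dz .$$

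**Theorem 2**—Assume (i)–(iii). Let $\hat\lambda$ minimize $CV$ over $[n^{-\kappa},\lambda_n']$, where $2/3<\kappa<4/3$, $\lambda_n'\to0$ and $n^{2/3}\lambda_n'\to\infty$. For every fixed $p$ and $K$,
$$n^{2/3}R(\hat f_{\hat\lambda})\ \xrightarrow{d}\ (\sigma^4/\nu)^{1/3}\zeta^2,\qquad \zeta=\operatorname*{argmin}_{u\ge0}\{u^2+B_1(u)\},$$
and $\zeta>0$ almost surely.

A standard testing argument shows that the rates beyond $1/n$ in Theorem 1 are out of reach of estimators. Let $P_t$ be the law obtained by adding $t$ to $S$, and let $R_t$ be regret under $P_t$. Theorem 1 holds at every $P_t$.

**Proposition 1**—Assume (i)–(iii). For every $a>1$ and every sequence of linear rules $\tilde f_n$ computed from the $n$ observations,
$$\int_0^1P_t\{R_t(\tilde f_n)\le n^{-a}\}\,dt\to0 .$$

Theorem 2 and Proposition 1 are proved in Appendix F.

### 2.4 Why the Number of Markers Matters

The following heuristic guides the proof. The penalty determines the width $s\asymp\lambda^{1/4}$ of the ramp. For $s\ll n^{-1/5}$, the error in the fitted boundary behaves like a $p$-dimensional Brownian motion at time $1/(ns)$. For larger $s$, bias dominates. Ideal tuning thus picks the closest return of this motion to the origin after time $n^{-4/5}$. Brownian motion hits the origin when $p=1$, comes arbitrarily close when $p=2$, and escapes when $p\ge3$.

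There is a second effect. Because (1) is nonconvex, the fitted path jumps, by amounts up to about $1/(ns^2)$. In the plane it misses every return that is polynomially closer than this. An error of $n^{-a/2}$ is therefore available only while $ns$ lies between $n^{\alpha}$ and $n^{4/5}$, where $\alpha=(2+a)/4$. The planar hitting probability for this window is $(4/5-\alpha)/(a-\alpha)$, which is the limit in Theorem 1(b).

## 3. Example

Consider setting 1A of Huang and Fong, with $\delta=0$. The two markers are standard normal with correlation $0.2$. The variable $y=X_1+X_2+1$ has the $N(1,2.4)$ density $\varphi$, and the risk difference is
$$\tau(y)=\operatorname{expit}(-0.6-y)-\operatorname{expit}(-0.6-3.5y).$$
Since $\tau(y)$ has the sign of $y$, condition (i) holds with $S=y/\sqrt2$. Condition (ii) holds because the markers are normal and the risk is linear logistic. The coordinate $Z=(X_1-X_2)/\sqrt2$ is independent of $(S,T,Y)$, and $\tau'(0)>0$, so $V$ is positive definite. Finally,
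$$(\tau\varphi)''(0)=\varphi(0)\operatorname{expit}'(-0.6)\,\{5/2.4-11.25\tanh(0.3)\}\neq0,$$
so $\mu\ne0$.

The logistic model is correct here. By the delta method, $n$ times the regret of its maximum likelihood rule converges in distribution to a positive random variable. Theorem 1(b) then gives
$$P(\text{ideally tuned ramp rule has smaller regret than the maximum likelihood rule})\to\tfrac15 .$$
In the same model, the cross-validated ramp rule of Theorem 2 has regret of order $n^{-2/3}$.

## 4. Discussion

Under our conditions, better tuning can improve the linear ramp estimator from $n^{-2/3}$ to $n^{-4/5}$. With three or more markers it can go no further. With one or two markers, ideal tuning overstates what is achievable, because the choice of a single penalty carries substantial information about the unknown boundary. This matters for simulation studies, which often use two markers.

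The results concern global minimizers, as does the consistency theorem of Huang and Fong. They do not cover other stationary points of the difference of convex functions algorithm, nonlinear kernels, or weights built from a fitted risk model. Our ideal tuning corresponds to an unlimited tuning sample and a continuum of penalties, so it does not quantify the gains that Huang and Fong observed at $n=100$. We do not claim that the exponent in Theorem 1(c) is sharp.

## References

- Giné E, Guillou A. Rates of strong uniform consistency for multivariate kernel density estimators. *Annales de l'Institut Henri Poincaré B*. 2002; 38:907–921.
- Hall P, Kang KH. Bandwidth choice for nonparametric classification. *Annals of Statistics*. 2005; 33:284–306.
- Hall P, Marron JS. Extent to which least-squares cross-validation minimises integrated square error in nonparametric density estimation. *Probability Theory and Related Fields*. 1987; 74:567–581.
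- Horowitz JL. A smoothed maximum score estimator for the binary response model. *Econometrica*. 1992; 60:505–531.
- Huang Y, Fong Y. Identifying optimal biomarker combinations for treatment selection via a robust kernel method. *Biometrics*. 2014; 70:891–901.
- Kim J, Pollard D. Cube root asymptotics. *Annals of Statistics*. 1990; 18:191–219.
- Krieger AM, Pickands J. Weak convergence and efficient density estimation at a point. *Annals of Statistics*. 1981; 9:1066–1078.
- Liu N, Liu Y, Sasaki Y, Wan Y. Root-$n$ asymptotically normal maximum score estimation. 2026. arXiv:2604.13399.
- Sinai YG. Statistics of shocks in solutions of inviscid Burgers equation. *Communications in Mathematical Physics*. 1992; 148:601–621.
- Spitzer F. Some theorems concerning 2-dimensional Brownian motion. *Transactions of the American Mathematical Society*. 1958; 87:187–197.
- van der Vaart AW, Wellner JA. *Weak Convergence and Empirical Processes*. Springer; 1996.
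- Wu Y, Wang L. Resampling-based confidence intervals for model-free robust inference on optimal treatment regimes. *Biometrics*. 2021; 77:465–476.
- Zaitsev AY. Multidimensional version of the results of Komlós, Major and Tusnády for vectors with finite exponential moments. *ESAIM: Probability and Statistics*. 1998; 2:41–108.
- Zhang B, Tsiatis AA, Laber EB, Davidian M. A robust method for estimating optimal treatment regimes. *Biometrics*. 2012; 68:1010–1018.
- Zhao Y, Zeng D, Rush AJ, Kosorok MR. Estimating individualized treatment rules using outcome weighted learning. *Journal of the American Statistical Association*. 2012; 107:1106–1118.

## Appendix

Throughout, $c$ and $C$ are positive constants and $L$ is a factor of the form $C(\log n)^C$. All three may change from line to line. "W.h.p." means with probability tending to one. Statements made w.h.p. hold simultaneously over the stated ranges and over all minimizers. We write $P$ and $P_n$ for population and sample averages, and $\theta_n$ for the sample version of $\theta$.

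### A. Preliminaries

For $v\in\mathbb R^p$ and $s>0$ let $f_{v,s}=(S+v^TU)/s$. Its slope satisfies $|\beta|^2=(1+|v'|^2)/s^2$, where $v'$ is $v$ without its first coordinate. Write $\theta(v)=\theta(f_{v,s})$, and let $e_1$ be the first unit vector. Since $h(u)=\int_{-1/2}^{1/2}I(u+r\le0)\,dr$,
$$M(v,s):=P\,Wh(f_{v,s})=\int_{-1/2}^{1/2}\theta(v+sre_1)\,dr .\tag{2}$$
The same identity holds for $P_n$ and $\theta_n$.

By (ii), $\nabla\theta(v)=-\int Ug(-v^TU,z)\,dz$, and $\theta$ has bounded continuous derivatives up to order three. Also $\nabla\theta(0)=0$ and $\nabla^2\theta(0)=V$. Hence $R(f_{v,s})=v^TVv/2+O(|v|^3)$ and
$$\nabla^2M=\operatorname{diag}(V,V_{11}/12)+O(|v|+s),\qquad|\partial_sM|\le Cs,\qquad\nabla_vM(0,s)=\mu s^2+o(s^2).\tag{3}$$
Fix $s_0\le1$ so small that, on $\{|v|+s\le s_0\}$, $M$ is strongly convex, $R(f_{v,s})\asymp|v|^2$, and $|\nabla_vM(0,s)|\ge|\mu|s^2/2$.

We use finitely many families of functions $\phi$. Each is bounded by $C|U|$ and is semialgebraic in the data and parameters, so it is a VC-subgraph class. For such families, w.h.p.,
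$$|(P_n-P)\phi|\le L\{(P\phi^2/n)^{1/2}+1/n\}\quad\text{for all }\phi.\tag{4}$$
This standard bound follows by truncating at $|X|\le C\log n$ and applying Talagrand's inequality for VC classes (Giné and Guillou, 2002, Theorem 2.1) to dyadic shells of $P\phi^2$. Note that $\max_i|X_i|\le C\log n$ w.h.p.

Let $\psi_{v,s}=W\,(U^T,-f_{v,s})^T\,I(|f_{v,s}|<1/2)$, so that $\nabla M=-P\psi_{v,s}/s$. If $\tilde s/s\in[1/2,2]$ and $\Delta=|v-\tilde v|+|s-\tilde s|$, then
$$P|\psi_{v,s}|^2\le Cs,\qquad P|\psi_{v,s}-\psi_{\tilde v,\tilde s}|^2\le C\Delta.\tag{5}$$
To see this, fix $z$. The two slabs differ on an $r$-set of length at most $C|U|\Delta$. Their intersection has length at most $s$, and on it $|f_{v,s}-f_{\tilde v,\tilde s}|^2\le|f_{v,s}-f_{\tilde v,\tilde s}|\le C|U|\Delta/s$. Now integrate using (ii).

Let $N(s)=\#\{i:|S_i|<s/2\}$. Let $\Gamma_k$ be the sum of $W_iU_i$ over the $k$ subjects with smallest $|S_i|$. The score at the best boundary is
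$$G(s)=-s^{-1}P_n\{WU\,I(|S|<s/2)\}=-\Gamma_{N(s)}/(ns),$$
and its mean is $\nabla_vM(0,s)$. The derivative of $s\,EG(s)$ is $O(s^2)$. By (4) and (5), w.h.p., for $n^{-1/2}\le s\le s_0$ and $t/s\in[1/2,2]$,
$$\begin{gathered}N(s)\asymp ns,\qquad |G(s)-EG(s)|\le L/\sqrt{ns},\\ |sG(s)-tG(t)|\le L\big(\sqrt{|s-t|/n}+1/n\big)+Cs^2|s-t|.\end{gathered}\tag{6}$$

### B. The Regularization Path

Put $s_\lambda=(12\lambda/V_{11})^{1/4}$.

**Lemma 1**—If $\bar\lambda$ is small enough, then w.h.p. every $\hat f_\lambda$ with $\lambda\le\bar\lambda$ equals $f_{\hat v,\hat s}$ with $|\hat v|+\hat s\le s_0$. If $\kappa<4/3$ and $\lambda_n'\to0$, then w.h.p. $\hat s/s_\lambda=1+o(1)$ and $\hat v=o(s_\lambda)$, uniformly over $\lambda\in[n^{-\kappa},\lambda_n']$.

*Proof.* The regret is continuous on the unit sphere of $(b,\beta)$ and has a unique zero there. So if $R(f)$ is small, then $f=f_{v,s}$ with $|v|^2\le CR(f)$. It follows that any linear rule disagrees with the best one with probability at most $CR(f)^{1/2}$. By (4) and Young's inequality, w.h.p.,
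$$|\theta_n(f)-\theta_n(S)-R(f)|\le R(f)/\log n+Ln^{-2/3}\quad\text{for all linear }f.$$
Let $J(f)=\int_{-1/2}^{1/2}R(f+r)\,dr+\lambda|\beta|^2/2$. Comparing $\hat f_\lambda$ with $S/s_\lambda$ in (1) gives
$$J(\hat f_\lambda)\le\{1+o(1)\}J(S/s_\lambda)+Ln^{-2/3}\le C\sqrt\lambda+Ln^{-2/3}.$$
Each of $[-1/2,-1/4]$ and $[1/4,1/2]$ contains an $r$ with $R(\hat f_\lambda+r)\le4J(\hat f_\lambda)$. For small $\bar\lambda$ this gives $\hat f_\lambda=f_{\hat v,\hat s}$ with $|\hat v+\hat sre_1|^2\le CJ(\hat f_\lambda)$ at both values of $r$. Thus $|\hat v|+\hat s\le CJ(\hat f_\lambda)^{1/2}$, which proves the first claim.

In the second claim $Ln^{-2/3}=o(\sqrt\lambda)$. As $|v|+s\to0$,
$$J(f_{v,s})=\{1+o(1)\}\left\{\frac{v^TVv}2+\frac{V_{11}s_\lambda^2}{24}\left(\frac{s^2}{s_\lambda^2}+\frac{s_\lambda^2}{s^2}\right)\right\}.$$
The comparison with $S/s_\lambda$ now forces $\hat s/s_\lambda\to1$ and $\hat v=o(s_\lambda)$. ∎

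From now on $\bar\lambda$ is fixed as in Lemma 1, and $\lambda\le\bar\lambda$.

**Lemma 2**—W.h.p. the following hold whenever $\hat s\ge n^{-1/2}$.

(a) $\lambda|\hat\beta|^2\le C\hat s^2+L\sqrt{\hat s/n}$.

(b) If $|\hat v|\le\epsilon$ and $\epsilon\ge1/n$, then $|G(\hat s)|\le C\epsilon+L\sqrt{\epsilon/n}/\hat s$.

(c) If $|\hat v|+\hat s=o(1)$, then $V\hat v=-G(\hat s)+o(|G(\hat s)|)+O\{L/(n\hat s^2)\}$.

*Proof.* Almost surely no $p+1$ marker vectors lie on a hyperplane. Hence at most $2p$ subjects lie at kinks of the ramp. Their terms in (1) are locally Lipschitz in $(v,s)$ with constant $L/(n\hat s)$, and all other terms are smooth. With $\Phi_\lambda=M+\lambda(1+|v'|^2)/(2s^2)$, optimality gives
$$\nabla\Phi_\lambda(\hat v,\hat s)=\hat s^{-1}(P_n-P)\psi_{\hat v,\hat s}+O\{L/(n\hat s)\}.\tag{7}$$
The last coordinate of (7), together with (3)–(5), gives (a). In the other coordinates, replace $\psi_{\hat v,\hat s}$ by $\psi_{0,\hat s}$ using (4) and (5), and bound the gradient of the penalty using (a). This yields
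$$|V\hat v+G(\hat s)|\le\{C(|\hat v|+\hat s)+Ln^{-1/2}\}|\hat v|+L\big(\sqrt{|\hat v|/n}+1/n\big)/\hat s .$$
Part (b) is immediate. Part (c) follows from $L\sqrt{|\hat v|/n}/\hat s\le|\hat v|/\log n+L^2\log n/(n\hat s^2)$. ∎

**Lemma 3**—W.h.p., for every $s\in[n^{-3/10},n^{-1/6}]$ there is a $\lambda$ at which
$$V\hat v=-G(s)+o(|G(s)|)+O\{L/(ns^2)\}.$$

*Proof.* The function $(1+|v'|^2)/s^2$ is convex for $|v'|^2\le3$, as its Hessian shows. So $\Phi_\lambda$ is strongly convex on $\{|v|+s\le s_0\}$, uniformly in $\lambda$.

Take a geometric grid with ratio $1+1/n$ in $[n^{-5/4},n^{-1/2}]$. Let $\Delta$ be the distance between the pairs $(\hat v,\hat s)$ at two adjacent grid points. By Lemma 1 both widths are $\{1+o(1)\}s_\lambda$. Passing from one penalty to the other changes $\nabla\Phi_\lambda$ by $O(s_\lambda/n)$. Subtracting the two versions of (7), and using (4) and (5), gives
$$c\Delta\le L\big(\sqrt{\Delta/n}+1/n\big)/s_\lambda+L\Delta/\sqrt{ns_\lambda^3}.$$
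The last term is $o(\Delta)$, so $\Delta\le L/(ns_\lambda^2)$.

Along the grid, $\hat s$ moves from order $n^{-5/16}$ to order $n^{-1/8}$. It therefore comes within $L/(ns^2)=o(s)$ of each $s$ in the stated range. At that grid point, (6) gives $G(\hat s)=\{1+o(1)\}G(s)+O\{L/(ns^2)\}$. Now apply Lemma 2(c). ∎

### C. Comparison with Brownian Motion

Let $Q_t$ be the law of $(T,Y,Z)$ given $|S|=t$. Its density is proportional to $q_\ell(t,z)+q_\ell(-t,z)$. Define a law $P^\circ$ under which the $|S_i|$ keep their distribution, while the $(T_i,Y_i,Z_i)$ are i.i.d. from $Q_0$ and independent of the $|S_i|$.

**Lemma 4**—Let $k_n\to\infty$ with $k_n=O(n^{4/5})$. For events $E_n$ determined by the $|S_i|$ and $\Gamma_1,\dots,\Gamma_{k_n}$,
$$|P(E_n)-P^\circ(E_n)|\le\big\{P^\circ(E_n)\,(e^{Ck_n^5/n^4}-1)\big\}^{1/2}+o(1).$$

*Proof.* By (ii), for $0\le t\le1$,
$$|q_\ell(t,z)+q_\ell(-t,z)-2q_\ell(0,z)|\le Ct^2(1+|z|)^2e^{Ct|z|}q_\ell(0,z).$$
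Hence $\chi^2(Q_t,Q_0)\le Ct^4$ for small $t$. W.h.p. the $k_n$ smallest $|S_i|$ are at most $Ck_n/n$. Given all the $|S_i|$, the remaining variables are independent across subjects. On this event, the two conditional laws of those $k_n$ subjects have $\chi^2$ divergence at most $e^{Ck_n^5/n^4}-1$. Apply the Cauchy–Schwarz inequality and then average. ∎

Under $Q_0$, $WU$ has mean zero because $\nabla\theta(0)=0$. It has an exponential moment, and its covariance $\Sigma_0$ is proportional to $\Sigma$. The multivariate Komlós–Major–Tusnády theorem (Zaitsev, 1998) couples the first $n$ partial sums of such vectors to Brownian motion with error $O_p(\log n)$. So under $P^\circ$ there is a Brownian motion $B$, independent of the $|S_i|$, such that w.h.p.
$$\sup_{0\le k\le n}|\Gamma_{\lfloor k\rfloor}-\Sigma_0^{1/2}B(k)|\le L.\tag{8}$$

We need two classical hitting estimates. If $p\ge3$, then
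$$P\Big\{\inf_{k\ge k_1}|B(k)|\le r\Big\}\le\frac{Cr}{\sqrt{k_1}},\qquad P\Big\{\inf_{0<k\le k_2}\frac{|B(k)|}k\le r\Big\}\le Cr\sqrt{k_2}.\tag{9}$$
The first holds because three-dimensional Brownian motion started at $x$ hits the ball of radius $r$ with probability $\min(1,r/|x|)$. The second follows by time inversion.

If $p=2$, let $k_1\le k_2$ with $k_j=n^{\alpha_j+o(1)}$, and let $r=n^{-a/2+o(1)}$, where $0<\alpha_1\le\alpha_2<a$. Then, as in Spitzer (1958),
$$P\Big\{\min_{k_1\le k\le k_2}\frac{|B(k)|}k\le r\Big\}\to\frac{\alpha_2-\alpha_1}{a-\alpha_1}.\tag{10}$$
Indeed, time inversion gives a Brownian motion on $[1/k_2,1/k_1]$ with initial modulus $n^{-\alpha_2/2+o_p(1)}$. For $\alpha'<\alpha_2$, this motion reaches radius $n^{-\alpha'/2}$ at time $n^{-\alpha'+o_p(1)}$. Since $\log|x|$ is harmonic, it reaches radius $r$ first with probability tending to $(\alpha_2-\alpha')/(a-\alpha')$. Let $\alpha'\uparrow\alpha_1$ for the upper bound. When $\alpha_1<\alpha_2$, let $\alpha'\downarrow\alpha_1$ for the lower bound.

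### D. Widths at Which the Fit Cannot Be Accurate

Fix $0<\eta<1/50$.

**Lemma 5**—Fix $x>0$ and let $\epsilon=xn^{-2/5}$.

(a) W.h.p. no fit has $|\hat v|\le\epsilon$ and $\hat s\le n^{-1/3-\eta}$.

(b) For large fixed $\omega$, the probability that some fit has $|\hat v|\le\epsilon$ and $\hat s\ge\omega n^{-1/5}$ is at most $C\omega^{-5}+o(1)$.

*Proof.* (a) By (2) and (4), such a fit has sample ramp loss at least $\theta_n(S)-Ln^{-2/3-\eta/2}$.

Let $t=n^{-1/3-\eta/2}$. The process $\sqrt{n/t}\,\{\theta_n(S+ty)-\theta_n(S)\}$, $y\ge0$, has mean $O(\sqrt{nt^3})\to0$ on compact sets. It converges there to $\Sigma_{11}^{1/2}B_1$ by the functional central limit theorem for changing classes (van der Vaart and Wellner, 1996, Theorem 2.11.22). The limit almost surely stays below $-2$ on some interval of length one. So w.h.p. some $f_{tye_1,t}$ has sample ramp loss at most $\theta_n(S)-n^{-2/3-\eta/4}$. It also has a smaller penalty than the fit, which contradicts optimality.

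(b) Lemma 2(b) gives $|G(\hat s)|\le C\epsilon$. The maximal inequality of Kim and Pollard (1990, Section 3) gives $E\sup_{s\le t}|sG(s)-sEG(s)|^2\le Ct/n$. Apply Chebyshev's inequality on dyadic intervals. Outside an event of probability $C\omega^{-5}$, we obtain $|G(s)|\ge|\mu|s^2/4$ for all $s\in[\omega n^{-1/5},s_0]$. For large $\omega$ the two bounds on $|G(\hat s)|$ are incompatible. ∎

The next lemma shows that the planar path jumps over very close returns. It is motivated by Sinai's (1992) finding that the minimizers of a moving parabola plus integrated Brownian motion form a thin set.

**Lemma 6**—Let $p=2$, $4/5<a<6/5$ and $\epsilon=Cn^{-a/2}$. W.h.p. no fit has
$$|\hat v|\le\epsilon\quad\text{and}\quad n^{-1/3-\eta}\le\hat s\le n^{-2\eta}(n\epsilon)^{-1/2}.$$

*Proof.* Let $\mathcal G$ be the set of multiples of $\epsilon$ within distance $\epsilon$ of this range. Suppose such a fit exists, and take $s\in\mathcal G$ with $|s-\hat s|\le\epsilon$. We derive two properties of $s$, and then show that w.h.p. no point of $\mathcal G$ has both.

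*Step 1. The point $s$ belongs to a small set.* By Lemma 2(b) and (6),
$$|\Gamma_{N(s)}|\le L\sqrt{n\epsilon}.$$
Call a point of $\mathcal G$ with this property a candidate. Under $P^\circ$ and on the event (8), a candidate satisfies $|B\{N(s)\}|\le L\sqrt{n\epsilon}$. Given the $|S_i|$, with $N(s)\asymp ns$, this has probability at most $L\epsilon/s$, because $B$ is planar. Also $\sum_{s\in\mathcal G}\epsilon/s\le C\log n$. By Markov's inequality and Lemma 4, w.h.p. there are at most $L$ candidates.

*Step 2. Optimality imposes many inequalities at $s$.* For $0<\rho<1/2$ define the odd function
$$\tau_\rho(u)=\frac{h(u+\rho u)+h(u-\rho u)-2h(u)}\rho=\operatorname{sgn}(u)\left(|u|-\frac{\big||u|-1/2\big|}\rho\right)_+ .$$
It is bounded by $1/2$ and is $(2/\rho)$-Lipschitz. It vanishes unless $||u|-1/2|<\rho$, and its modulus is at least $1/8$ when $||u|-1/2|\le\rho/4$. Comparing $\hat f_\lambda$ with $(1\pm\rho)\hat f_\lambda$ in (1) gives
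$$P_nW\tau_\rho(\hat f_\lambda)\ge-\rho\lambda|\hat\beta|^2.\tag{11}$$

For $0\le j\le m:=\lfloor\eta\sqrt{\log n}\rfloor$, put
$$d_j=n^{2\eta}\epsilon\,e^{-j\sqrt{\log n}},\qquad\rho_j=d_j/s,\qquad\sigma_j=\sqrt{d_j/n}.$$
Uniformly in $j$ and $s\in\mathcal G$, each of
$$\epsilon/d_j,\qquad\rho_j,\qquad sd_j/\sigma_j,\qquad1/(n\sigma_j)\tag{12}$$
is $O(n^{-c})$. By Lemma 2(a), the right side of (11) at $\rho=\rho_j$ is at least $-Csd_j-L\sqrt{\rho_j}\,\sigma_j=-o(\sigma_j)$.

We next replace $\hat f_\lambda$ in (11) by $S/s$. By (3), the population means of both $W\tau_{\rho_j}(\hat f_\lambda)$ and $W\tau_{\rho_j}(S/s)$ are $O(\rho_js^2)=o(\sigma_j)$. For fixed $z$, the union of their supports has $r$-length at most $Cd_j$. On that union, $|\hat f_\lambda-S/s|\le C|U|\epsilon/s$. Their difference therefore has second moment at most $Cd_j(\epsilon/d_j)^2$. By (4) and (12), the replacement costs $o(\sigma_j)$.

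For $j<m$, we then discard the subjects with $||S|-s/2|\le d_{j+1}$. Since $\tau_\rho$ is odd, (ii) shows that their contribution has mean $O(sd_{j+1})$. By (4), it deviates from its mean by at most $L(\sigma_{j+1}+1/n)$. Both quantities are $o(\sigma_j)$. Hence, for a deterministic sequence $\iota_n\to0$ and all $j<m$,
$$D_j(s):=P_n\Big[W\tau_{\rho_j}(S/s)\,I\big\{d_{j+1}<\big||S|-s/2\big|\le d_j\big\}\Big]\ge-\iota_n\sigma_j .\tag{13}$$

*Step 3. A candidate is unlikely to satisfy (13).* Condition on all the $(|S_i|,Z_i,T_i,Y_i)$. This determines the candidates and leaves the signs of the $S_i$ independent. For fixed $s$, the $D_j(s)$ involve disjoint sets of subjects, so they are conditionally independent.

By (ii), when $|S_i|\le s$ and $|Z_i|\le C\log n$, the conditional mean of $\operatorname{sgn}(S_i)$ is $O(Ls)$. Apply (4) to counts of subjects. W.h.p. the conditioning variables are such that every $D_j(s)$ has conditional mean $O(Lsd_j)=o(\sigma_j)$ and conditional variance at least $c\sigma_j^2$. Its summands are bounded by $C/n=o(\sigma_j)$. By the Berry–Esseen theorem, each inequality in (13) has conditional probability at most $2/3$ for large $n$.

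The conditional probability that some candidate satisfies all $m$ inequalities is thus at most $L(2/3)^m$, which tends to zero. ∎

### E. Proof of Theorem 1

*Part (a).* By the functional central limit theorem used in Lemma 5, and by (3),
$$n^{2/5}G(un^{-1/5})\Rightarrow\mathbb X(u)\quad\text{on compact subsets of }(0,\infty).\tag{14}$$
This holds for every $p$. With Lemmas 1 and 2(c), it proves the remark on $\lambda=n^{-4/5}$.

Write $H=\mathbb X^TV^{-1}\mathbb X/2$. Lemma 3 and (14) give
$$\liminf P(n^{4/5}R_n^*<x)\ge P(\inf H<x).$$

Conversely, if $n^{4/5}R_n^*<x$, some fit has regret below $xn^{-4/5}$ and so $|\hat v|\le\epsilon:=C\sqrt x\,n^{-2/5}$. By Lemma 5, its width lies in $[n^{-1/3-\eta},\omega n^{-1/5}]$, except with probability $C\omega^{-5}+o(1)$. If $\hat s\le n^{-1/5}/\omega$, then Lemma 2(b) gives
$$|\Gamma_k|\le Ck\epsilon+Ln^{3/10}\quad\text{for some }k\in[cn^{2/3-\eta},\,Cn^{4/5}/\omega].$$
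By (8) and (9), this event has $P^\circ$-probability at most $C(x/\omega)^{1/2}+Ln^{3/10-1/3+\eta/2}+o(1)$. By Lemma 4, the upper limit of its $P$-probability tends to zero as $\omega\to\infty$.

For $n^{1/5}\hat s\in[1/\omega,\omega]$, Lemma 2(c) and (14) apply. Letting $\omega\to\infty$ gives
$$\limsup P(n^{4/5}R_n^*<x)\le P(\inf H\le x),$$
which proves the convergence.

By the Cameron–Martin theorem, $u\mathbb X(u)$ and $\Sigma^{1/2}B(u)$ have equivalent laws on bounded intervals. So (9) shows that $|\mathbb X|$ is almost surely bounded away from zero on each $(0,\omega]$. Since $\mu\ne0$, $|\mathbb X(u)|\to\infty$ as $u\to\infty$. Hence $\inf H>0$.

*Part (b).* Let $\alpha=(2+a)/4\in(7/10,4/5)$. Take $\eta$ so small that $\alpha+\eta<4/5<a-4\eta$.

For the lower bound, consider the event that
$$|\Gamma_k|\le Ckn^{-a/2}/\log n+L\quad\text{for some }k\in[n^{\alpha+\eta},\,n^{4/5}/\log n].$$
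By (8), (10) and Lemma 4, its probability has lower limit at least $(4/5-\alpha-\eta)/(a-\alpha-\eta)$. On this event choose $s$ with $N(s)=k$, so that $s\asymp k/n$. Then $G(s)=o(n^{-a/2})$ and $L/(ns^2)\le Ln^{-a/2-2\eta}$. Lemma 3 gives a fit with $\hat v=o(n^{-a/2})$, and hence $R_n^*\le n^{-a}$.

For the upper bound, $R_n^*\le n^{-a}$ implies that some fit has $|\hat v|\le\epsilon:=Cn^{-a/2}$. By Lemmas 5 and 6, except with probability $C\omega^{-5}+o(1)$,
$$n^{-2\eta}(n\epsilon)^{-1/2}\le\hat s\le\omega n^{-1/5}.$$
Lemma 2(b) then gives
$$|\Gamma_k|/k\le Ln^{2\eta-a/2}\quad\text{for some }k\in[cn^{\alpha-2\eta},\,C\omega n^{4/5}].$$
Split this range at $n^{4/5}/\log n$, and apply (8), (10) and Lemma 4 to each part. The probability for the upper part tends to zero. For the lower part it has upper limit at most $(4/5-\alpha+2\eta)/(a-\alpha-2\eta)$.

Let $\omega\to\infty$ and $\eta\to0$. The two bounds meet at
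$$\frac{4/5-\alpha}{a-\alpha}=\frac{6-5a}{15a-10}.$$

*Part (c).* W.h.p. linear Brownian motion has a zero in $[n^{4/5}/\log^2n,\ n^{4/5}/\log n]$. By (8) and Lemma 4, w.h.p. $|\Gamma_k|\le L$ for some $k$ in this range. Lemma 3, applied at an $s$ with $N(s)=k$, gives a fit with $|\hat v|\le Ln^{-3/5}$. ∎

### F. Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* Index the penalty by $u=n^{1/3}s_\lambda^2$. The endpoints of the range of $u$ tend to $0$ and $\infty$. Since $\kappa<4/3$, both $L/\sqrt{ns_\lambda}$ and $L/(ns_\lambda^2)$ are $o(n^{-1/3})$ on this range. Lemmas 1 and 2(c), with (3) and (6), give
$$n^{1/3}\hat v=u\gamma+o_p(1)(1+u)\tag{15}$$
uniformly in $u$. The same expansion holds for each of the $K$ training samples.

For fold $I_k$ and $y\in\mathbb R^p$, let
$$\mathbb Z_{nk}(y)=n^{-1/3}\sum_{i\in I_k}W_i\big\{I(S_i+n^{-1/3}y^TU_i\le0)-I(S_i\le0)\big\}.$$
The functions $W\{I(S+v^TU\le0)-I(S\le0)\}$ with $|v|\le r$ form a bounded VC-subgraph class. Its envelope has second moment $O(r)$, and the functions are Lipschitz in $v$ in $L^1(P)$. By Kim and Pollard (1990, Section 4), each $\mathbb Z_{nk}$ is asymptotically equicontinuous on compact sets and satisfies
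$$\mathbb Z_{nk}(y)\ge c|y|^2-O_p(1)\quad\text{uniformly for }|y|\le s_0n^{1/3}.\tag{16}$$

Now $n^{2/3}\{CV(\lambda)-\theta_n(S)\}$ is the sum over $k$ of $\mathbb Z_{nk}$, evaluated at the value of $n^{1/3}\hat v$ from the $k$th training sample. By (15) and equicontinuity, on bounded sets of $u$ it equals
$$\sum_k\mathbb Z_{nk}(u\gamma)+o_p(1)\ \Rightarrow\ \nu u^2+\sigma B_1(u).$$
The covariance is Brownian because the disagreement sets are nested in $u$. Equicontinuity is uniform in $y$, so dependence between folds plays no role.

The rescaled criterion is $o_p(1)$ at the lower endpoint, so (15) and (16) give $\hat u=O_p(1)$. The limit process has an almost surely unique minimizer (Kim and Pollard, 1990, Lemma 2.6). This minimizer is positive, by the law of the iterated logarithm at zero. The argmin theorem and Brownian scaling give $\hat u\xrightarrow{d}(\sigma/\nu)^{2/3}\zeta$. Finally, (15) gives $n^{2/3}R(\hat f_{\hat\lambda})=\nu\hat u^2+o_p(1)$. ∎

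*Proof of Proposition 1.* Let $E_t=\{R_t(\tilde f_n)\le n^{-a}\}$ and $\epsilon=Cn^{-a/2}$. For large $C$ and $n$, the events $E_t$ and $E_{t'}$ are disjoint when $|t-t'|\ge\epsilon$. By (ii) the location family has finite Fisher information. The laws of the sample under $P_t$ and $P_{t'}$ are therefore within $C\sqrt n\,|t-t'|$ in total variation. For any fixed $m$,
$$\sum_{j=0}^{m-1}P_{t+j\epsilon}(E_{t+j\epsilon})\le1+Cm^2\sqrt n\,\epsilon=1+o(1).$$
Integrating over $t\in[0,1]$ gives $\limsup\int_0^1P_t(E_t)\,dt\le1/m$. Since $m$ is arbitrary, the result follows. ∎
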